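# A short proof of the truncation theorem for interval-valued recursive least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Bako, Ndiaye and Blanco built a family of interval-valued parameter estimators on recursive least squares with exponential forgetting. They proved that, for bounded noise, a persistently exciting regressor and a long enough truncation horizon, the intervals stay bounded and contain the true parameter whenever the initial interval does. This paper gives a short, self-contained proof under the same hypotheses. It combines a known closed form of the transition matrix with an induction over one truncation window. The original quantitative bounds are recovered, and the sufficient horizon is no longer than the original one.

## 1. Introduction

In set-membership identification, the noise is described only by bounds, and the aim is to compute a set which is certain to contain the unknown parameters. Intervals are convenient for this purpose because they are cheap to store and to update. However, a linear image of an interval need not be an interval. Enclosing it again at every step can make the estimate diverge, even when the underlying dynamics are stable. One remedy is to propagate the uncertainty exactly over $m$ steps before enclosing it. Bako, Ndiaye and Blanco [2] applied this idea to the recursive least squares (RLS) algorithm with a forgetting factor. Their main result, [2, Theorem 2], states that bounded noise and persistent excitation yield a valid and stable estimator for all sufficiently large $m$.

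The proof in [2], the only one we know of, has three stages.

1. A Lyapunov computation gives input-to-state stability of the RLS error, from which the decay of the transition matrix is deduced (Theorem 1, Corollary 1 and Lemma 3 there).
2. An untruncated estimator is constructed and shown to be valid (Proposition 1).
3. The truncated radius is unrolled down to time zero, as a double sum of products of matrices. This expression is compared with the untruncated radius (Lemma 4) and then bounded term by term.

Two further lemmas are quoted from earlier papers.

In this paper, the first stage is replaced by an identity which can be read off the covariance update. The other two are replaced by an induction: over a single window, the radius obeys the same formula as the estimation error, with absolute values inserted. No Lyapunov function, auxiliary estimator or unrolled expression is needed, and no outside result is invoked.

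The ingredients have close precedents. The identity for the transition matrix appears in Goel, Bruce and Bernstein [3, Eq. (14)], who use it to prove convergence of noise-free RLS [3, Theorem 7]. Uniform bounds on the covariance under persistent excitation go back to Johnstone et al. [4]. For time-invariant state estimation, Bako and Andrieu [1, Section 3.3.1] motivate the truncated radius by an expansion over one window, and they handle absolute values with the Frobenius norm. We borrow both ideas. Their proof of enclosure, like that of [2], goes through unrolling and comparison. Our contribution is to show that the identity and the one-window expansion suffice for the whole theorem, constants included.

**Outline.** Section 2 fixes the setting, and Section 3 proves the two facts about RLS that we need. Section 4 proves the theorem, then discusses its constants and shows by a two-dimensional example that the condition on $m$ cannot be much relaxed. Section 5 treats time-varying parameters, and Section 6 concludes.

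**Notation.** Absolute values and the order $\le$ act entrywise on vectors and matrices. The symbol $\preceq$ denotes the semidefinite order, and $\sigma_{\min}$ the smallest eigenvalue. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Numbered items of [1], [2] and [3] refer to the arXiv versions.

## 2. Problem statement

The data are generated by
$$
y(t)=x(t)^\top\theta^\circ+v(t),\qquad t\ge 1, \tag{1}
$$
where the output $y(t)\in\mathbb R$ and the regressor $x(t)\in\mathbb R^n$ are observed. The parameter $\theta^\circ\in\mathbb R^n$ and the noise $v(t)$ are unknown.

**Assumption 1.** Two bounded sequences $c_v$ and $r_v$ are known such that $|v(t)-c_v(t)|\le r_v(t)$ for all $t$. We set $\eta_v=\sup_t r_v(t)$.

### 2.1. Preliminaries on intervals

The interval with center $c_z\in\mathbb R^n$ and radius $r_z\ge 0$ is $\mathscr I(c_z,r_z)=\{z:|z-c_z|\le r_z\}$. For a matrix $M$ and a vector $z$, the triangle and Cauchy–Schwarz inequalities, applied row by row, give
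$$
|Mz|\le |M|\,|z|,\qquad \big\|\,|M|\,z\,\big\|\le\|M\|_F\,\|z\|. \tag{2}
$$

**Definition 1** ([2]). A causal rule which maps the data, the noise bounds and an initial interval to a sequence of intervals is an *interval estimator* for $\theta^\circ$ if:

- **(a)** all the intervals contain $\theta^\circ$ whenever the initial one does;
- **(b)** the rule is bounded input–bounded output stable: for bounded $v$ and $y$ and any initial interval, the endpoints form bounded sequences.

**Problem.** Show that the truncated estimator of [2], recalled in Section 4.1, satisfies Definition 1 for every sufficiently long horizon when the regressor is persistently exciting.

## 3. The reference identifier

### 3.1. Recursive least squares

Throughout the paper, we fix a forgetting factor $\lambda\in(0,1)$, a symmetric matrix $P(0)\succ0$ and a vector $\theta(0)$. The RLS algorithm is
$$
q(t)=\frac{P(t-1)x(t)}{\lambda+x(t)^\top P(t-1)x(t)},\qquad A(t)=I_n-q(t)x(t)^\top, \tag{3}
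$$
$$
\theta(t)=A(t)\theta(t-1)+q(t)y(t),\qquad P(t)=\lambda^{-1}A(t)P(t-1). \tag{4}
$$
Its transition matrix is $\Phi(t,s)=A(t)\cdots A(s+1)$ for $t>s$, with $\Phi(t,t)=I_n$.

### 3.2. A closed form for the transition matrix

Consider the positive definite matrices
$$
R(t)=\lambda^tP(0)^{-1}+\sum_{k=1}^t\lambda^{t-k}x(k)x(k)^\top, \tag{5}
$$
which satisfy $R(t)=\lambda R(t-1)+x(t)x(t)^\top$. The next two lemmas are known in substance [3, 4], and we prove them in full.

**Lemma 1.** *We have $P(t)=R(t)^{-1}$ for $t\ge0$, $q(t)=P(t)x(t)$ for $t\ge 1$, and*
$$
\Phi(t,s)=\lambda^{t-s}P(t)R(s),\qquad t\ge s\ge0. \tag{6}
$$

*Proof.* Suppose that $R(t-1)P(t-1)=I_n$, as is the case for $t=1$. Then
$$
R(t)P(t-1)x(t)=\big(\lambda+x(t)^\top P(t-1)x(t)\big)\,x(t),
$$
that is, $R(t)q(t)=x(t)$. Hence $R(t)A(t)=R(t)-x(t)x(t)^\top=\lambda R(t-1)$, and (4) gives $R(t)P(t)=I_n$. The first two claims follow by induction. Iterating $A(t)P(t-1)=\lambda P(t)$ gives $\Phi(t,s)P(s)=\lambda^{t-s}P(t)$, which is (6). ∎

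**Definition 2.** The regressor is *persistently exciting* (PE) if there are $\alpha,\beta>0$ and an integer $T\ge1$ such that
$$
\alpha I_n\preceq\sum_{k=t+1}^{t+T}x(k)x(k)^\top\preceq\beta I_n\qquad\text{for all }t\ge0 .
$$

**Lemma 2.** *If the regressor is PE, there are $\gamma_1,\gamma_2>0$ such that*
$$
\gamma_1I_n\preceq R(t)\preceq\gamma_2I_n\qquad\text{for all }t\ge0. \tag{7}
$$

*Proof.* Since $x(k)x(k)^\top\preceq\beta I_n$, we may take $\gamma_2=\|R(0)\|+\beta/(1-\lambda)$. For the lower bound, keep only the initial term of (5) if $t<T$, and only the last $T$ terms of the sum otherwise. The retained weights are at least $\lambda^{T-1}$, so we may take $\gamma_1=\lambda^{T-1}\min\{\alpha,\sigma_{\min}(R(0))\}$. ∎

Let $\gamma_1,\gamma_2>0$ be any constants satisfying (7), and put $\kappa=\gamma_2/\gamma_1$. By Lemma 1, the number $\eta_q=\sup_t\|q(t)\|$ is at most $\sqrt\beta/\gamma_1$. Since $\|P(t)R(s)\|\le\kappa$, Eq. (6) also gives
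$$
\|\Phi(t,s)\|_F\le c\,\rho^{\,t-s},\qquad\text{with } c=\sqrt n\,\kappa,\quad\rho=\lambda. \tag{8}
$$

## 4. Interval-valued estimator

### 4.1. The truncated estimator

Fix an initial interval $\mathscr I(c_\theta(0),r_\theta(0))$ and an integer $m\ge1$. Set $\hat r_{\theta,m}(0)=r_\theta(0)$. For $t\ge1$, with $s=\max(t-m,0)$, define
$$
c_\theta(t)=A(t)c_\theta(t-1)+q(t)\big(y(t)-c_v(t)\big), \tag{9}
$$
$$
\hat r_{\theta,m}(t)=|\Phi(t,s)|\,\hat r_{\theta,m}(s)+\sum_{k=s+1}^t|\Phi(t,k)q(k)|\,r_v(k). \tag{10}
$$
These are Eqs. (29) and (30) of [2], with the two cases of the latter written as one.¹

¹ The center is first introduced in [2, Eq. (28)] as $\theta(t)-c_{\tilde\theta}(t)$, where $c_{\tilde\theta}(t)=A(t)c_{\tilde\theta}(t-1)+q(t)c_v(t)$. Subtracting this recursion from (4) gives (9). At $t=0$, that definition forces $c_{\tilde\theta}(0)=\theta(0)-c_\theta(0)$. The value printed after [2, Eq. (27)] involves the unknown $\theta^\circ$, and we read it as a misprint.

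### 4.2. The main theorem

**Theorem 1.** *Let system (1) satisfy Assumption 1 with a PE regressor, and let $c,\rho$ be as in (8). Then $\mathscr I(c_\theta(t),\hat r_{\theta,m}(t))$ is an interval estimator for $\theta^\circ$ whenever $c\rho^m<1$, that is, for every*
$$
m\ \ge\ m^\star=\Big\lfloor\frac{\ln c}{\ln(1/\rho)}\Big\rfloor+1. \tag{11}
$$
*For such $m$ and all $t\ge0$,*
$$
\|\hat r_{\theta,m}(t)\|\le c\,(c\rho^m)^{\lfloor t/m\rfloor}\|r_\theta(0)\|+L,\qquad L=\frac{c\,\eta_q\eta_v}{1-\rho}\cdot\frac{1-\rho^m}{1-c\rho^m}. \tag{12}
$$

*Proof.* Write $\hat r=\hat r_{\theta,m}$, $e=c_\theta-\theta^\circ$ and $w=v-c_v$, so that $|w|\le r_v$. By (1) and (9), $e(t)=A(t)e(t-1)+q(t)w(t)$. Hence, for $0\le s\le t$,
$$
e(t)=\Phi(t,s)\,e(s)+\sum_{k=s+1}^t\Phi(t,k)q(k)\,w(k). \tag{13}
$$

*Enclosure.* Let $t\ge1$ and $s=\max(t-m,0)$. Taking absolute values in (13) and comparing with (10), we see that $|e(s)|\le\hat r(s)$ implies $|e(t)|\le\hat r(t)$. Property (a) follows by induction on $t$.

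*Boundedness of the center.* By (8), the $k$th term of the sum in (13) has norm at most $c\,\eta_q\eta_v\,\rho^{t-k}$. Taking $s=0$ gives $\|e(t)\|\le c\|e(0)\|+c\,\eta_q\eta_v/(1-\rho)$.

*Boundedness of the radius.* The sum in (10) has at most $m$ terms, which obey the same bound. Its norm is therefore at most $c\,\eta_q\eta_v(1-\rho^m)/(1-\rho)=(1-c\rho^m)L$. By (2) and (8),
$$
\|\hat r(t)\|-L\ \le\
\begin{cases}
c\,\|r_\theta(0)\| & \text{if } t<m,\\[2pt]
c\rho^m\big(\|\hat r(t-m)\|-L\big) & \text{if } t\ge m.
\end{cases}
$$
This gives (12) by induction, and property (b) follows. ∎

This completes the proof of [2, Theorem 2]. The rest of the paper is not needed for it.

### 4.3. Comments on the constants

The sufficient condition of Theorem 1 is $m>\ln(\sqrt n\,\kappa)/\ln(1/\lambda)$, whereas that of [2, Eq. (35)] is $m>\ln(n\kappa)/\ln(1/\lambda)$. Every horizon covered in [2] is thus covered here.

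**Remark 1.** The radius bounds of [2] are stated with $c=\sqrt{n\kappa}$ and $\rho=\sqrt\lambda$. This pair also satisfies the inequality in (8). Indeed, the matrix $S=\lambda^{t-s}R(s)$ obeys $S\preceq R(t)$ and $S^2\preceq\lambda^{t-s}\gamma_2S$, so that
$$
\Phi(t,s)\Phi(t,s)^\top=P(t)S^2P(t)\preceq\lambda^{t-s}\gamma_2P(t)\preceq\kappa\lambda^{t-s}I_n,
$$
and it remains to take traces. The proof of Theorem 1 applies to any $c\ge1$ and $\rho\in(0,1)$ satisfying that inequality. With this second pair, (12) implies both the finite-time bound [2, Eq. (34)] and the asymptotic bound [2, Eq. (36)].

The closed form (6) also shows how little room there is in the condition on $m$. For $n=2$, Theorem 1 requires $\kappa\lambda^m<1/\sqrt2$. This cannot be relaxed to $\kappa\lambda^m\le49$.

**Proposition 1.** *Let $n=2$ and $\mu=\lambda^m\le1/2$. There exist a PE regressor and a matrix $P(0)\succ0$ such that (7) holds with $\gamma_2/\gamma_1=49/\mu$, while $\hat r_{\theta,m}$ is unbounded for every nonzero initial radius.*

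*Proof.* Let
$$
U=\begin{bmatrix}4&3\\3&4\end{bmatrix},\qquad P(0)^{-1}=U\operatorname{diag}(\mu,1)\,U .
$$
Let $x(t)$ be $\sqrt{(1-\lambda)(1+\mu)}$ times a column of $U$. Use the first column for $m$ steps, then the second for $m$ steps, and continue periodically. This regressor is PE with $T=2m$.

By (5), $R(t)=UD(t)U$ with $D(t)$ diagonal. During each block of $m$ steps, one diagonal entry increases from $\mu$ to $\mu^2+(1-\mu)(1+\mu)=1$, while the other decreases from $1$ to $\mu$. The eigenvalues of $U$ are $1$ and $7$, so (7) holds with $\gamma_1=\mu$ and $\gamma_2=49$.

By (6), the transition matrix across a block is $U^{-1}\operatorname{diag}(\mu^2,1)U$ or $U^{-1}\operatorname{diag}(1,\mu^2)U$. In either case, both off-diagonal entries have modulus $12(1-\mu^2)/7\ge9/7$. All terms in (10) are nonnegative, so the sum of the entries of $\hat r_{\theta,m}(jm)$ is at least $(9/7)^j$ times that of $r_\theta(0)$. ∎

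## 5. Application to a time-varying system

Now replace $\theta^\circ$ in (1) by $\theta^\circ(t)=\theta^\circ(t-1)+\delta(t)$, where $|\delta(t)-c_\delta(t)|\le r_\delta(t)$ for known bounded sequences $c_\delta$ and $r_\delta$. Put
$$
B(t)=\begin{bmatrix}q(t)&-A(t)\end{bmatrix},\qquad r_{\bar v}(t)=\begin{bmatrix}r_v(t)\\ r_\delta(t)\end{bmatrix}.
$$
The estimator of [2, Section 5] has center
$$
c'_\theta(t)=A(t)c'_\theta(t-1)+B(t)\begin{bmatrix}y(t)-c_v(t)\\-c_\delta(t)\end{bmatrix},\qquad c'_\theta(0)=c_\theta(0). \tag{14}
$$
Its radius $\hat r'_{\theta,m}$ is given by (10) with $(B,r_{\bar v})$ in place of $(q,r_v)$.

**Corollary 1.** *In this setting, suppose that Assumption 1 holds and that the regressor is PE. Then, for every $m\ge m^\star$ with $m^\star$ as in (11), $\mathscr I(c'_\theta(t),\hat r'_{\theta,m}(t))$ satisfies Definition 1 with $\theta^\circ(t)$ in place of $\theta^\circ$.*

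*Proof.* The error $e(t)=c'_\theta(t)-\theta^\circ(t)$ satisfies
$$
e(t)=A(t)e(t-1)+B(t)w(t),\qquad w=\begin{bmatrix}v-c_v\\ \delta-c_\delta\end{bmatrix},\qquad |w|\le r_{\bar v}.
$$
Moreover, $\|B(t)\|_F\le\eta_q+c$ by (8), because $A(t)=\Phi(t,t-1)$. The arguments of Theorem 1 for the enclosure and the radius therefore apply, with $\sup_t\|B(t)\|_F$ and $\sup_t\|r_{\bar v}(t)\|$ in place of $\eta_q$ and $\eta_v$. When $y$ is bounded, (14) is a recursion of the same form with bounded input, so the same geometric series bounds the center. ∎

## 6. Conclusion

Under bounded noise and persistent excitation, the truncation theorem of [2] rests on two observations. The RLS transition matrix over $m$ steps is $\lambda^m$ times a uniformly bounded matrix, and the radius recursion dominates the error recursion over one window. The first makes the radius recursion contractive for large $m$, and the second gives the enclosure. In dimension two, the resulting condition on $\kappa\lambda^m$ is optimal up to a constant factor. We have not determined whether its dependence on the dimension is optimal.
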